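# Bilevel MPC for Control-Affine Systems with Input Constraints: An Exact Reduction with a Slower Upper Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical model predictive control (MPC), a slow upper layer steers a fast tracking controller through its references. For linear plants with both layers running at the same rate, the resulting bilevel problem is known to reduce to centralized MPC under a rank condition. For nonlinear plants, however, the lower level is nonconvex, and we show that this reduction can fail. In this paper, we prove that centralized performance can still be recovered exactly in closed loop. We consider smooth control-affine plants with an exact model and a compact operating region. The lower-level MPC has polytopic input constraints, satisfies a rank condition, and is solved globally. State constraints are either soft or imposed by the upper layer. We show that there is a time $\tau_0>0$, independent of the sampling period, such that one reference signal, published in advance, makes the lower level apply any prescribed admissible inputs for a duration up to $\tau_0$. No convexity, uniqueness, or second-order condition is assumed. After that duration, the signal is one of $2n+1$ stored tails, where $n$ is the state dimension. Counterexamples show that neither the bound on the update period nor affinity in the input can be dropped, and that $n$ small tails are not enough.

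## I. Introduction

### A. Background

Hierarchical control assigns economic and plant-wide decisions to a slow layer and leaves tracking to a fast one [2]. The upper layer acts only by changing references, so a basic question is how much performance this indirect access costs.

To predict the effect of its references, the upper layer must embed the lower-level optimization in its own. This leads to *bilevel MPC* [1], [3]. When the lower level is re-solved several times between updates, it leads to *closed-loop dynamic real-time optimization*, which embeds one MPC problem per sampling instant [4]. The embedded problems are usually replaced by their KKT conditions. Performance close to that of centralized MPC has been observed in case studies [5], and the formulation has been extended to nonlinear MPC [6].

Moriyasu, Amo Alonso, and Pavone [1] gave an exact answer for linear plants with both layers running at the same rate. Under a nonsingularity condition, every feasible input sequence is a stationary point of the lower-level cost for some reference sequence. By convexity it is then the minimizer, so the bilevel and centralized problems have the same value. They also restrict the references by move-blocking, and identify stability under blocking as an open issue. In related work, Arnström [7] compresses a previewed reference into one setpoint so as to match the first move of a linear MPC, approximately when constraints are present.

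The argument of [1] depends on convexity. For a nonconvex lower level, a stationary point need not be a minimizer, and first-order reformulations can give wrong answers [8]. Analyses of such problems typically assume nondegeneracy, such as coercivity [9] or a parametric Morse condition [10]. Generic perturbations give nondegeneracy or uniqueness for almost all data [11], [12], but one small perturbation need not work for all parameter values [10]. A controller must work at every state that it visits. We know of no published exactness result for bilevel MPC with a nonconvex lower level.

### B. Aims and Contributions

We ask whether a slower upper layer can obtain centralized performance from a given nonlinear MPC. The question is trivial if that MPC accepts an arbitrary state–input trajectory and has no cost terms of its own. We therefore allow it to accept only steady-state references, as in [1], or only output setpoints, and to carry its own nonconvex penalties.

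- **Exact realization (nonconvex lower level, slower upper level).** Consider a smooth control-affine plant on a compact region, with polytopic input constraints and a rank condition on the reference channel. If the update period is at most a constant $\tau_0$, then every admissible input sequence is realized by a published reference signal, and each lower-level problem along the way has a unique global minimizer (Theorem 1). The constant does not depend on the sampling period, so the ratio of the two rates can be arbitrarily large.
- **Single-level reduction (optimality and stability).** Under the same assumptions, the multilevel problem is equivalent to the centralized one for every upper-level objective and constraint that depend only on the plant trajectory. Nominal stability is inherited (Corollary 1).
- **Limits.** With a long update period, the loss can stay bounded away from zero, and the reduction of [1] can be inexact. Theorem 1 uses $2n+1$ small stored signals, and $n$ do not suffice. It also fails for plants that are not affine in the input (Theorem 2).

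The upper layer uses the part of its signal that the lower level previews but never reaches. A random piecewise-constant offset there isolates the global minimizer, in the spirit of the isolation lemma [13] and of generic tilting [11]. A fast periodic offset, adapted from the classical use of dither [14], limits the time that the plan spends near a change of active set. Together they keep the minimizer unique while the window slides and the near-term references change by large amounts.

Unlike [1], we do not allow hard state constraints in the lower level. They may be imposed by the upper level, as in both examples of [1].

*Notation.* We write $|\cdot|$ for the Euclidean and spectral norms and $D^\dagger$ for the Moore–Penrose inverse. For sequences with sampling period $h$, let $\langle U,U'\rangle:=h\sum_k u_k^\top u_k'$, $\|U\|^2:=\langle U,U\rangle$, and $\|U\|_1:=h\sum_k|u_k|$. A sequence is *bounded by* $\rho$ if each entry has norm at most $\rho$. The *duration* of an index set $E$ is $h|E|$.

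## II. Multirate Bilevel MPC Formulation

### A. Plant and Lower-Level MPC

Consider a sampled control-affine system

$$x_{k+1}=f_h(x_k,u_k):=x_k+h\big(a(x_k)+B(x_k)u_k\big)+h^2r_h(x_k,u_k),\tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb U$, where $\mathbb U\subset\mathbb R^m$ is a compact convex polytope with nonempty interior. Euler's method gives $r_h=0$. Runge–Kutta methods and exact sampling also have this form.

Fix a horizon length $H>0$ and let $N:=\lfloor H/h\rfloor$. Given a state $x_0$ and a *window* $\Theta=[\theta_0;\dots;\theta_{N-1}]$ of references $\theta_k\in\mathbb R^p$, the lower level solves

$$\mathbf P_L(\Theta,x_0):\quad\min_{U\in\mathbb U^N}F_l(U;\Theta,x_0),$$

$$F_l:=h\sum_{k=0}^{N-1}\Big(\tfrac12u_k^\top Ru_k+\ell_h(x_k,u_k,\theta_k)\Big)+q_f(x_N),\tag{2}$$

$$\ell_h(x,u,\theta):=-u^\top D(x)\theta+q(x,\theta)+h\,s_h(x,u,\theta),$$

where $R\succ0$. The value $\theta=0$ represents a nominal target, such as the optimal steady state. The functions $q$ and $q_f$ need not be convex. Throughout, a minimizer is global unless stated otherwise.

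Let $\mathcal X\subset\mathbb R^n$ be a compact operating region.

**Assumption 1 (Regularity).** There is a compact set $\mathcal K$ such that, for all small $h$, every prediction $x_0,\dots,x_N$ with $\operatorname{dist}(x_0,\mathcal X)\le1$ and $U\in\mathbb U^N$ stays in $\mathcal K$. The functions $a,B,r_h,D,q,s_h,q_f$ are $C^3$. They and their derivatives up to order three are bounded uniformly in $h$, for $x$ in a fixed neighborhood of $\mathcal K$, $u\in\mathbb U$, and $\theta$ in any bounded set.

**Assumption 2 (Reference channel).** The matrix $D(x)\in\mathbb R^{m\times p}$ has rank $m$ for all $x\in\mathcal K$.

### B. Control Problem

The upper layer acts once every $T$ samples. At an update, which we label as time $0$, it measures $x_0$ and publishes a signal $(\theta_k)_{k\ge0}$. At each time $t=0,\dots,T-1$, the lower level reads the window

$$\Theta_t:=[\theta_t;\dots;\theta_{t+N-1}],$$

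solves $\mathbf P_L(\Theta_t,x_t)$, and applies the first entry of the solution. At time $T$, a new signal replaces the old one.

Let $U_c$ collect the inputs applied over $N_u$ samples, where $N_u$ is a multiple of $T$. The upper level has an arbitrary objective $F_u(U_c;x_0)$ and arbitrary constraints $G_u(U_c;x_0)\le0$. We take these constraints to include that the state is in $\mathcal X$ at every update. The multirate bilevel problem is

$$\mathbf P_1:\quad\min_{\text{signals},\,U_c}F_u(U_c;x_0)\quad\text{s.t.}\quad G_u(U_c;x_0)\le0,\quad U_c\text{ is generated as above}.$$

It contains $N_u$ coupled nonconvex programs as constraints. Its centralized counterpart, numbered as in [1], is

$$\mathbf P_3:\quad\min_{U_c\in\mathbb U^{N_u}}F_u(U_c;x_0)\quad\text{s.t.}\quad G_u(U_c;x_0)\le0.$$

We denote the optimal values by $V_1$ and $V_3$.

### C. Tracking Controllers Covered

All signals constructed below satisfy $\theta_k=0$ for $k\ge N-2$. For such signals, two standard controllers with smooth data have the form (2). In both, $\psi$ is any smooth penalty, for instance a softened obstacle constraint.

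**Example 1 (Steady-state references).** Suppose the steady states are parameterized by the input as $(x_s(\theta),\theta)$. Take the stage cost

$$\tfrac12|u_k-\theta_k|_R^2+\tfrac12|x_{k+1}-x_s(\theta_k)|_Q^2+\psi(x_{k+1})$$

and the terminal cost $\frac12|x_N-x_s(\theta_{N-1})|_P^2$, where $|v|_R^2:=v^\top Rv$. Replacing $x_{k+1}$ by $x_k$ in the stage cost produces a term $hs_h$, and the last entry of every window is zero. Hence (2) holds with $D=R$, and Assumption 2 holds for all weights.

**Example 2 (Output setpoints).** For plants with integrators, let $y=C_yx$ and take the stage cost $\frac12|u_k|_R^2+\frac12|y_{k+1}-\bar y_k|^2+\psi(x_{k+1})$, with nominal setpoint $\hat y$.

If $C_yB(x)$ has full column rank, publish $\bar y_k=\hat y+(\theta_k-\theta_{k+1})/h$. Summation by parts over a window gives

$$h\sum_k(\bar y_k-\hat y)^\top y_{k+1}=\sum_k\theta_k^\top(y_{k+1}-y_k)+\text{const}.$$

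Thus (2) holds up to a constant, with $D=(C_yB)^\top$.

Next, consider the Euler model of a mechanical system $\ddot y=a_2(x)+B_2(x)u$, with $x=[y;\dot y]$ and $B_2$ of full column rank. Publish $\bar y_k=\hat y+(\theta_{k-1}-2\theta_k+\theta_{k+1})/h^2$, where $\theta_{-1}:=0$. The current state fixes the first two outputs, so the same sum equals $h\sum_k\theta_k^\top(a_2(x_k)+B_2(x_k)u_k)+\text{const}$. Hence $D=B_2^\top$.

In these two cases, a bounded $\theta$ gives setpoints of size $O(h^{-1})$ and $O(h^{-2})$, respectively.

## III. An Exact Reduction

In this section, we state the main result and derive the reduction of $\mathbf P_1$ to $\mathbf P_3$. Each published signal consists of $T$ computed entries followed by a stored *tail*.

**Theorem 1 (Exact realization).** Under Assumptions 1 and 2, for every $\delta>0$ there are constants $\tau_0>0$ and $K<\infty$ with the following property.

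For every $h\le\tau_0$, there are tails $\omega^1,\dots,\omega^{2n+1}$ and a selection map $\iota:\mathcal X\to\{1,\dots,2n+1\}$. Each tail is bounded by $\delta$, is piecewise constant with at most $K$ jumps, and vanishes for $k\ge N-2$.

Let $Th\le\tau_0$. Take any $x_0\in\mathcal X$ and any $u_0,\dots,u_{T-1}\in\mathbb U$, and let $x_t$ be the resulting states. Then there is a signal with

$$|\theta_k|\le K\ \ (k<T),\qquad\theta_k=\omega_k^{\iota(x_0)}\ \ (k\ge T),$$

such that, for every $t<T$:

1. $\mathbf P_L(\Theta_t,x_t)$ has a unique minimizer, and its first entry is $u_t$.
2. $\mathbf P_L(\Theta_t,x)$ has a unique minimizer whenever $|x-x_t|\le\tau_0$, and its first entry is $K$-Lipschitz in $x$ on this ball.

The proof is given in Section IV. It shows that Algorithm 1 computes the signal.

> **Algorithm 1: Backward construction of the references**
>
> **Require:** A state $x_0\in\mathcal X$ and desired inputs $u_0,\dots,u_{T-1}\in\mathbb U$.
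>
> 1. Simulate $x_1,\dots,x_{T-1}$, and set $\theta_k:=\omega_k^{\iota(x_0)}$ for $k\ge T$.
> 2. For $t=T-1,\dots,0$:
>    - Minimize $F_l(\cdot;\Theta_t,x_t)$ over $\mathbb U^N$ with the first entry fixed at $u_t$. The minimizers do not depend on $\theta_t$.
>    - Choose $\theta_t$ by (13), so that the gradient with respect to the first entry vanishes at the minimizer found.

The last step is the zero-multiplier stationarity condition of [1], imposed only on the move that is applied.

**Corollary 1 (Equivalence to centralized MPC).** Under Assumptions 1 and 2, let $Th\le\tau_0$.

1. $\mathbf P_1$ and $\mathbf P_3$ have the same feasible and optimal sequences $U_c$, and $V_1=V_3$. This holds for every tie-breaking rule of the lower level.
2. Consider any state feedback with values in $\mathbb U$, running at the fast rate. Each of its nominal trajectories that lies in $\mathcal X$ at the updates is reproduced by the hierarchy. In particular, if it renders an equilibrium asymptotically stable on an invariant subset of $\mathcal X$, then so does the hierarchy.

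*Proof.* 1) The lower level applies only inputs in $\mathbb U$, so feasibility for $\mathbf P_1$ implies feasibility for $\mathbf P_3$. Conversely, apply Theorem 1 to each block of $T$ inputs of a sequence that is feasible for $\mathbf P_3$. The resulting minimizers are unique, so no tie occurs.

2) At each update, simulate the feedback for $T$ steps and apply Theorem 1 to its inputs. The trajectories coincide. ∎

The signals used lie in a fixed subspace of dimension at most $pT+2n+1$. In the terminology of [1], this is a move-blocking that preserves both closed-loop performance and nominal stability. Item 2 of Theorem 1 also gives robustness between updates. If a disturbance of norm at most $h\bar w$ is added to (1), with $\bar w$ small, Gronwall's inequality bounds the deviation within one period by $O(Th\bar w)$, uniformly in $h$.

**Remark 1 (Computation and constants).** Given the tails and $\iota$, an update requires one centralized solve and $T$ global solves of the size of $\mathbf P_L$. The tails can be drawn at random. If $\iota$ is not stored, one can run Algorithm 1 for each tail and test the result with the lower-level solver; at least one tail passes. The constant $\tau_0$ depends on the plant, the cost, $H$, $\mathcal X$, and $\delta$. The proof gives a conservative value, and we make no claim about its numerical size.

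## IV. Construction of the Tails

This section proves Theorem 1. We set $R=I$, which amounts to replacing $u$ by $R^{1/2}u$. The letter $C$ denotes constants that may change from line to line and depend only on the problem data, never on $h$ or $T$. We often use $\|d\|_1\le\sqrt H\|d\|$.

### A. Estimates Uniform in the Sampling Period

Write $F_l=\frac12\|U\|^2+G$, and let $G''[d,e]$ be the second derivative of $G$ in $U$ along $d$ and $e$. Define the costates by

$$\lambda_N=\nabla q_f(x_N),\qquad\lambda_k=\partial_xf_h^\top\lambda_{k+1}+h\nabla_x\ell_h,\tag{3}$$

with all functions evaluated at $(x_k,u_k,\theta_k)$. Then $\nabla_{u_k}F_l=h(u_k-\varphi_k)$, where

$$\varphi_k:=D(x_k)\theta_k-\big(B(x_k)+h\,\partial_ur_h\big)^\top\lambda_{k+1}-h\nabla_us_h.\tag{4}$$

We call $U$ *stationary* if $u_k=\Pi(\varphi_k)$ for all $k$, where $\Pi$ is the projection onto $\mathbb U$. This is the first-order condition for $\mathbf P_L$. For a sequence $d$, let

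$$\mu_k(d):=\max_{i\le k}\Big|h\sum_{j<i}d_j\Big|.$$

**Lemma 1 (Uniform estimates).** Fix $\rho\ge1$, on which $C$ may depend. Consider two triples $(U,\Theta,x_0)$ and $(\tilde U,\tilde\Theta,\tilde x_0)$ with inputs in $\mathbb U^N$, windows bounded by $\rho$, and initial states within distance $1$ of $\mathcal X$.

1. $|\lambda_k|\le C$ and $|x_{k+1}-x_k|+|\lambda_{k+1}-\lambda_k|\le Ch$.
2. $|G''[d,e]|\le C\|d\|_1\|e\|_1$.
3. Suppose $\tilde\Theta$ and $\Theta$ agree outside $E$, and let $\Delta:=|\tilde x_0-x_0|+\|\tilde U-U\|_1+h|E|$. Then $|\tilde\lambda_k-\lambda_k|\le C\Delta$ for all $k$, and $|\tilde\varphi_k-\varphi_k|\le C\Delta$ for $k\notin E$. If $d$ vanishes on $E$, then
$$|\tilde G''[d,d]-G''[d,d]|\le C(\Delta+h)\|d\|^2.$$
4. Suppose $\tilde x_0=x_0$ and $\tilde\Theta=\Theta$ is bounded by $\delta$. With $d:=\tilde U-U$,
$$|\tilde x_k-x_k|\le C\mu_k(d),\qquad|\tilde\varphi_k-\varphi_k|\le C\big(\mu_N(d)+\delta\|d\|_1\big).$$

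The proof is in Appendix I. Both it and the next subsection use the following consequence of summation by parts. If matrices $Z_j$ satisfy $|Z_j|\le C$ and $|Z_{j+1}-Z_j|\le Ch$, then

$$\Big|h\sum_{j=i}^{k-1}Z_jd_j\Big|\le C\mu_k(d)\qquad(0\le i\le k\le N).\tag{5}$$

Let $\Lambda$ be the bound on $|\lambda_k|$ for windows bounded by $1$. From now on, we fix

$$\rho:=1+\max_{\mathcal K}|D^\dagger|\,\Big(\max_{\mathbb U}|u|+\big(\max_{\mathcal K}|B|+1\big)(\Lambda+1)+1\Big).\tag{6}$$

### B. Isolating the Minimizer

Let $\delta\le1$ and $\beta:=\delta/(3\sqrt p)$. Take integers $J\ge2$ and $M\ge1$, set $\eta:=1/M$, and assume

$$\eta\le H/J,\qquad h\le\eta/(3M^p).\tag{7}$$

A tail has a coarse part and a fine part. The coarse part is $w=(w_1,\dots,w_J)$, drawn uniformly from $[-\beta,\beta]^{pJ}$. The fine part is a right-continuous, $\eta$-periodic step function $v$. In each period, $v$ visits every point of the grid $\{\beta/M,2\beta/M,\dots,\beta\}^p$ for one interval of length $\eta/M^p$. Define

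$$\omega(s):=\begin{cases}w_j+v(s),&(j-1)H/J\le s<\min\{jH/J,\,H-\eta\},\\0,&s\ge H-\eta.\end{cases}$$

Let $\omega_k:=\omega(kh)$ and $\Omega(w):=[\omega_0;\dots;\omega_{N-1}]$. The tail vanishes for $k\ge N-2$. It is bounded by $\delta$, even for $w$ in the doubled cube $[-2\beta,2\beta]^{pJ}$.

We call $w$ *$\varepsilon$-isolating at $x$* if some $U^\star\in\mathbb U^N$ satisfies

$$F_l(U;\Omega(w),x)-F_l(U^\star;\Omega(w),x)\ge\varepsilon\|U-U^\star\|^2\qquad\forall U\in\mathbb U^N.\tag{8}$$

**Lemma 2 (Isolation).** There are $\delta_0\in(0,1]$ and $J$, depending only on the data, such that for each $\delta\le\delta_0$ there is $C_\delta$ with the following property. For all $M,h$ satisfying (7), all $x\in\mathcal X$, and all $\varepsilon>0$,

$$\Pr\big(w\text{ is not }\varepsilon\text{-isolating at }x\big)\le C_\delta\,\varepsilon.$$

*Proof.* Write $F(U):=F_l(U;\Omega(w),x)$ and $S(U):=\nabla_wF(U)\in\mathbb R^{pJ}$. Let $U^\star$ be a minimizer. For $U\in\mathbb U^N$, put $d:=U-U^\star$ and $\Delta S:=S(U)-S(U^\star)$.

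*1) The nonconvexity is controlled by $\Delta S$.* Let $I_j$ be the set of indices at which $w_j$ enters the tail, and let $e_k:=D(x_k^\star)^\top d_k$. The $j$-th block of $S$ is $h\sum_{k\in I_j}\nabla_\theta\ell_h$. By Lemma 1(4),

$$\Delta S_j=-h\sum_{k\in I_j}\Big(e_k+O\big(\mu_k(d)+h|d_k|\big)\Big).$$

Any set $\{0,\dots,k-1\}$ consists of complete blocks $I_j$ and a remainder of duration at most $2H/J$. We use the last identity on the complete blocks and Cauchy–Schwarz on the remainder. Since $h\le H/J$, this gives

$$\mu_k(e)\le\sqrt J\,|\Delta S|+CJ^{-1/2}\|d\|+Ch\sum_{i<k}\mu_i(d).$$

By Assumption 2, $d_k=D^\dagger(x_k^\star)^\top e_k$. Hence (5) gives $\mu_k(d)\le C\mu_k(e)$, and Gronwall's inequality yields

$$\mu_N(d)\le C\big(\sqrt J\,|\Delta S|+J^{-1/2}\|d\|\big).$$

Next, stationarity of $U^\star$ and Lemma 1(4) give

$$\begin{aligned}F(U)-F(U^\star)&\ge\tfrac12\|d\|^2-\int_0^1\langle\varphi(U^\star+sd)-\varphi(U^\star),d\rangle\,ds\\&\ge\tfrac12\|d\|^2-C\big(\mu_N(d)+\delta\|d\|\big)\|d\|.\end{aligned}$$

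The constants so far do not depend on $J$ or $\delta$. We now fix $J$ large and $\delta_0$ small. Young's inequality then gives

$$F(U)-F(U^\star)\ge\tfrac14\|d\|^2-C|\Delta S|^2.\tag{9}$$

*2) For most $w$, the cost gap controls $\Delta S$.* Let $L$ bound the first and second partial derivatives of $F$ in $w$ on the doubled cube. Fix all scalar coordinates of $w$ except the $i$-th, and call that one $s$. Let $W(s):=\min_UF(U)$.

The function $Ls^2/2-W(s)$ is convex and $2L$-Lipschitz on $(-2\beta,2\beta)$. Its second derivative is therefore a positive measure $\nu$ of mass at most $4L$. The Hardy–Littlewood inequality [15, Thm. 7.4] states that, for every $\gamma>0$, the set

$$\{s\mid\nu((s-\zeta,s+\zeta))>\gamma\zeta\text{ for some }\zeta>0\}$$

has length at most $6\nu(\mathbb R)/\gamma$. At every $s\in[-\beta,\beta]$ outside this set, $W$ is differentiable and

$$W(s+\zeta)\ge W(s)+W'(s)\zeta+\tfrac12(L-\gamma)\zeta^2\qquad(|\zeta|\le\beta).$$

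On the other hand, $W(s+\zeta)\le F(U)+(S(U))_i\,\zeta+\frac12L\zeta^2$ for every $U$. Hence

$$F(U)-F(U^\star)\ge\big(W'(s)-(S(U))_i\big)\zeta-\tfrac12\gamma\zeta^2.$$

Taking $U=U^\star$ shows that $W'(s)=(S(U^\star))_i$. If $\gamma\ge2L/\beta$, we may take $\zeta=-(\Delta S)_i/\gamma$, which gives $F(U)-F(U^\star)\ge(\Delta S)_i^2/(2\gamma)$.

By Fubini's theorem and a union bound over the $pJ$ coordinates, with probability at least $1-C/(\beta\gamma)$,

$$|\Delta S|^2\le2pJ\gamma\,\big(F(U)-F(U^\star)\big)\qquad\forall U\in\mathbb U^N.$$

Together with (9), this gives $\|d\|^2\le4(1+C\gamma)(F(U)-F(U^\star))$. For small $\varepsilon$, the choice $\gamma=1/(8C\varepsilon)$ proves the claim. For the remaining $\varepsilon$, the claim is trivial after enlarging $C_\delta$. ∎

From now on, $\delta\le\delta_0$ and $J$ are fixed. The constants $C$ may depend on them, but not on $M$.

### C. Persistence While the Window Slides

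Inequality (8) does not by itself preserve uniqueness under perturbation, because input constraints may be weakly active. The fine part of the tail deals with this.

For each nonempty face $\mathbb F$ of $\mathbb U$, let $\mathcal N_{\mathbb F}$ be the normal cone of $\mathbb U$ at its relative interior points. The *cells* $\mathbb F+\mathcal N_{\mathbb F}$ are full-dimensional polyhedra that cover $\mathbb R^m$. On each cell, $\Pi$ is the orthogonal projection onto the affine hull of $\mathbb F$, and it maps the interior of the cell into the relative interior of $\mathbb F$. Let $\mathcal H$ be a finite union of hyperplanes that contains the boundaries of all cells.

**Lemma 3 (Little time near a change of active set).** Assume (7). For every $w\in[-\beta,\beta]^{pJ}$, $x\in\mathcal X$, and $U\in\mathbb U^N$, the vectors $\varphi_k$ associated with $(U,\Omega(w),x)$ satisfy

$$h\,\big|\{k\mid\operatorname{dist}(\varphi_k,\mathcal H)\le\eta\}\big|\le C\eta.$$

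*Proof.* Divide $[0,H)$ into the periods of $v$. At most $J+1$ periods contain a point $jH/J$ with $1\le j<J$ or meet $[H-\eta,H)$. Their indices have total duration at most $C\eta$.

In any other period, with first index $k_0$, (4) and Lemma 1(1) give

$$\varphi_k=D(x_{k_0})v(kh)+\text{const}+O(\eta).$$

Consider one hyperplane of $\mathcal H$, with unit normal $\mathbf n$. If $\varphi_k$ is within $\eta$ of it, then $(D(x_{k_0})^\top\mathbf n)^\top v(kh)$ lies in a fixed interval of length $C\eta$. By Assumption 2, some component of $D(x_{k_0})^\top\mathbf n$ has modulus at least $1/C$. The grid spacing is $\beta\eta$, so at most $CM^{p-1}$ grid points satisfy this condition.

By (7), each grid point accounts for a duration of at most $2\eta/M^p$. The period therefore contributes at most $C\eta^2$. There are at most $H/\eta$ such periods and finitely many hyperplanes. ∎

We call $U\in\mathbb U^N$ *conditionally optimal* if it minimizes $F_l$ among the sequences in $\mathbb U^N$ with the same first entry. Every minimizer is conditionally optimal and stationary. The next lemma gives the converse, even after a short part of the window is overwritten by large values.

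**Lemma 4 (Persistence).** There is a constant $A\ge1$ such that the following holds for all large $M$ and all $h$ satisfying (7), with

$$\varepsilon:=A\eta,\qquad\sigma:=\eta^2.$$

Let $w$ be $\varepsilon$-isolating at $x\in\mathcal X$, and let $|\tilde x-x|\le\sigma$. Let $\tilde\Theta$ be bounded by $\rho$ and agree with $\Omega(w)$ outside a set $E\ni0$ of duration at most $\sigma$. Then:

1. $\mathbf P_L(\tilde\Theta,\tilde x)$ has exactly one conditionally optimal stationary point, which is therefore its unique minimizer.
2. For fixed $\tilde\Theta$, the first entry of this minimizer is $(C/\varepsilon)$-Lipschitz in $\tilde x$.

*Proof.* Write $F:=F_l(\cdot;\Omega(w),x)$ and $\tilde F:=F_l(\cdot;\tilde\Theta,\tilde x)$, and let $U^\star$ be as in (8). No constant $C$ below depends on $A$. We take $A$ large and then $M$ large, so that in particular $\varepsilon\le1/4$.

*1) Localization.* Let $\tilde U$ be conditionally optimal for $\tilde F$. Split $\tilde U-U^\star=d^E+d^o$ into its parts on and off $E$. Both $U^\star+d^E$ and $U^\star+d^o$ lie in $\mathbb U^N$, and the former has the same first entry as $\tilde U$. Thus

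$$\tilde F(U^\star+d^E+d^o)-\tilde F(U^\star+d^E)\le0,\qquad F(U^\star+d^o)-F(U^\star)\ge\varepsilon\|d^o\|^2.$$

Write both differences as integrals of the gradient along $d^o$. Since $\|d^E\|_1\le C\sigma$, Lemma 1(3) shows that they differ by at most $C\sigma\|d^o\|_1$. Hence $\|d^o\|\le C\sigma/\varepsilon$. Every conditionally optimal point therefore lies in the convex set

$$\mathcal B:=\{U\in\mathbb U^N\mid\|U-U^\star\|_1\le b\},\qquad b:=C\sigma/\varepsilon=C\eta/A.$$

*2) Growth on $\mathcal B$.* Let $\tilde U\in\mathcal B$ be stationary for $\tilde F$. We claim that

$$\tilde F(\tilde U+d)-\tilde F(\tilde U)\ge\tfrac\varepsilon2\|d\|^2\qquad\text{whenever }\tilde U+d\in\mathcal B.\tag{10}$$

Let $\varphi^\star$ and $\tilde\varphi$ denote (4) at $(U^\star,\Omega(w),x)$ and $(\tilde U,\tilde\Theta,\tilde x)$. By Taylor's theorem, the left side of (10) equals

$$\langle\tilde U-\tilde\varphi,d\rangle+\tfrac12\|d\|^2+\tfrac12\tilde G''[d,d],\tag{11}$$

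with $\tilde G''$ evaluated at a point of $\mathcal B$.

Call $k$ *regular* if $k\notin E$ and $\operatorname{dist}(\varphi_k^\star,\mathcal H)>\eta$. By Lemma 3, the other indices have duration at most $C\eta$. For regular $k$, the closed ball of radius $\eta$ around $\varphi_k^\star$ lies in the interior of one cell, with face $\mathbb F_k$. Moreover, Lemma 1(3) gives $|\tilde\varphi_k-\varphi_k^\star|\le C(b+\sigma)\le\eta/2$.

Decompose $d=d^t+d^n+d^e$ orthogonally. On regular indices, $d^t$ and $d^n$ are the components parallel and orthogonal to $\mathbb F_k$. The part $d^e$ is the restriction of $d$ to the other indices.

*First-order term.* For regular $k$ with $d_k^n\ne0$, the point $\tilde\varphi_k+\frac\eta2d_k^n/|d_k^n|$ lies in the same cell as $\tilde\varphi_k$. It thus has the same projection $\tilde u_k$. The variational inequality of this projection, tested at $\tilde u_k+d_k$, gives $(\tilde u_k-\tilde\varphi_k)^\top d_k\ge\frac\eta2|d_k^n|$. All other indices contribute nonnegative terms by stationarity. Hence

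$$\langle\tilde U-\tilde\varphi,d\rangle\ge\tfrac\eta2\|d^n\|_1.\tag{12}$$

*Tangential term.* For regular $k$, $u_k^\star$ lies in the relative interior of $\mathbb F_k$. Thus $U^\star\pm sd^t\in\mathbb U^N$ for small $s$, and (8) implies $\|d^t\|^2+G''[d^t,d^t]\ge2\varepsilon\|d^t\|^2$ at $U^\star$. Since $d^t$ vanishes on $E$, Lemma 1(3) yields

$$\tfrac12\|d^t\|^2+\tfrac12\tilde G''[d^t,d^t]\ge\varepsilon\|d^t\|^2-C\eta\|d\|^2.$$

*Remaining terms.* We have $\|d^t\|_1\le\|d\|_1\le2b$ and $\|d^e\|_1\le C\sqrt\eta\,\|d^e\|$. By Lemma 1(2),

$$\begin{aligned}\tfrac12\big|\tilde G''[d,d]-\tilde G''[d^t,d^t]\big|&=\tfrac12\big|\tilde G''[d^n+d^e,\,d+d^t]\big|\\&\le Cb\|d^n\|_1+C\sqrt\eta\,\|d^e\|\|d\|\\&\le\tfrac\eta2\|d^n\|_1+\tfrac14\|d^e\|^2+C\eta\|d\|^2.\end{aligned}$$

The first term in the last line is absorbed by (12). Therefore (11) is at least

$$\varepsilon\|d^t\|^2+\tfrac12\|d^n\|^2+\tfrac14\|d^e\|^2-C\eta\|d\|^2\ge(\varepsilon-C\eta)\|d\|^2.$$

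This proves (10) for $A\ge2C$.

*3) Conclusion.* Any two conditionally optimal stationary points lie in $\mathcal B$. Applying (10) at each of them shows that they coincide. A minimizer exists by compactness, so item 1 follows.

For item 2, let $\tilde U$ and $\tilde U+d$ be the minimizers at states $\tilde x$ and $\tilde x'$. Add the two corresponding inequalities (10), and use Lemma 1(3) with identical windows. This gives $\varepsilon\|d\|^2\le C|\tilde x-\tilde x'|\,\|d\|_1$, so $\|d\|_1\le C|\tilde x-\tilde x'|/\varepsilon$. The first entry is $\Pi(\varphi_0)$ and $\Pi$ is nonexpansive, so another use of Lemma 1(3) completes the proof. ∎

### D. Proof of Theorem 1

We may assume $\delta\le\delta_0$.

*1) Choice of the tails.* Take a $(\sigma/2)$-net of $\mathcal X$, contained in $\mathcal X$, with at most $C\sigma^{-n}=C\eta^{-2n}$ points. Draw $w^1,\dots,w^{2n+1}$ independently. By Lemma 2, the probability that some net point has no $\varepsilon$-isolating draw is at most

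$$C\eta^{-2n}(C_\delta A\eta)^{2n+1}=O(\eta).$$

Fix $M$ so large that this is below $1/2$, that $\eta\le H/J$, and that Lemma 4 applies. This choice does not depend on $h$.

For each $h$ satisfying (7), fix a successful draw and let $\omega^i$ be the corresponding tails. Given $x_0\in\mathcal X$, choose a net point $x$ within $\sigma/2$ of $x_0$. Let $\iota(x_0)$ be the index of a draw $w$ that is $\varepsilon$-isolating at $x$.

*2) Choice of $\tau_0$.* The step function $\omega(\cdot)$ has at most $K_0$ jumps, where $K_0$ depends only on $H,J,M,p$. Also, $|x_t-x_0|\le C_0th$ for a constant $C_0\ge1$. Choose

$$\tau_0\le\min\Big\{\frac{\eta}{3M^p},\ \frac{\sigma}{K_0+1},\ \frac{\sigma}{4C_0}\Big\},$$

and small enough for Assumption 1 and for step 3 below. Then $Th\le\tau_0$ implies (7) and $T\le N-2$.

Fix $t<T$. Every $\tilde x$ with $|\tilde x-x_t|\le\tau_0$ satisfies $|\tilde x-x|\le\sigma$. For $k\ge T$, entry $k$ of $\Theta_t$ is $\omega((k+t)h)$. This equals $\omega(kh)$ unless a jump lies in $(kh,(k+t)h]$, and each jump affects at most $t$ indices. Hence $\Theta_t$ agrees with $\Omega(w)$ outside a set $E\ni0$ of duration at most $(K_0+1)Th\le\sigma$. Lemma 4 therefore applies to $\mathbf P_L(\Theta_t,\tilde x)$ for *any* values of $\theta_t,\dots,\theta_{T-1}$ that are bounded by $\rho$.

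*3) Backward construction.* Suppose $\theta_{t+1},\dots,\theta_{T-1}$ have been chosen and are bounded by $\rho$. Let $\tilde U$ minimize $F_l(\cdot;\Theta_t,x_t)$ over $\mathbb U^N$ with its first entry fixed at $u_t$. The reference $\theta_t$ appears only in the term $h\ell_h(x_t,u_t,\theta_t)$. Thus neither the choice of $\tilde U$ nor its costate $\lambda_1$ depends on $\theta_t$. Comparing with the window $\Omega(w)$ in Lemma 1(3) gives $|\lambda_1|\le\Lambda+C\sigma\le\Lambda+1$, provided $M$ was taken large enough in step 1.

Consider the equation

$$\theta=D^\dagger(x_t)\Big(u_t+\big(B(x_t)+h\,\partial_ur_h(x_t,u_t)\big)^\top\lambda_1+h\nabla_us_h(x_t,u_t,\theta)\Big).\tag{13}$$

By (6), for small $h$ its right side maps the ball $|\theta|\le\rho$ into itself and is a contraction there. Let $\theta_t$ be its fixed point.

Since $DD^\dagger=I$, (4) gives $\varphi_0=u_t$, so the first entry satisfies the stationarity condition. The other entries satisfy it by conditional optimality. By Lemma 4(1), $\tilde U$ is the unique minimizer of $\mathbf P_L(\Theta_t,x_t)$. The later choices $\theta_{t-1},\dots,\theta_0$ do not alter $\Theta_t$, so item 1 holds for all $t<T$.

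Item 2 follows from Lemma 4 and step 2. We take $K:=\max\{\rho,K_0,C/\varepsilon\}$. ∎

## V. Limits of the Reduction

We now show that three restrictions in Theorem 1 are necessary. All examples use Euler's method, and their continuous-time data do not depend on $h$.

**Theorem 2 (Limits).** Let $1/h$ be an even integer with $1/h\ge10$.

1. *Update period.* There is an instance of Example 1 satisfying Assumptions 1 and 2, with a convex quadratic $F_u$, such that $V_3=0$ but $V_1\ge1/4$ whenever $Th\ge3/2$. For the same instance, the open-loop bilevel problem of [1] has value at least $1/4$, whereas its stationarity reduction has value $0$.
2. *Number of tails.* For every $n$, there is an instance with $n$ states satisfying Assumptions 1 and 2 for which no $n$ tails bounded by $1$ give item 1 of Theorem 1. This holds for every $T\ge1$, even if $\theta_0,\dots,\theta_{T-1}$ are unrestricted.
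3. *Affinity in the input.* There is a smooth plant that is quadratic in $u$, with $\mathbb U=[-1,1]$ and the controller of Example 1, and a state at which the applied input is $\pm1$ for every window.

*Proof.* 1) Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(c)=1$ for $c\ge1/3$ and $\chi(c)=0$ for $c\le1/4$. Consider

$$\dot y=-y+u,\qquad\dot c=-c,\qquad\dot z=-\chi(c)y^2,$$

with $(y_0,c_0,z_0)=(0,1,7)$ and steady states $x_s(\theta)=(\theta,0,0)$. Take $\mathbb U=[-1,1]$, $H=3$, $R=1$, $Q=0$, $\psi=0$, and $P=\operatorname{diag}(0,0,100)$. Let $\mathcal X=[-1,1]\times[0,1]\times[5,7]$, which contains every trajectory from this initial state. Let $F_u:=h\sum_{kh<1}u_k^2$, so that $V_3=0$.

We have $\chi(c_k)=1$ for $kh\le1$ and $\chi(c_k)=0$ for $kh\ge3/2$. Hence $Y(U):=h\sum_k\chi(c_k)y_k^2$ is a positive semidefinite quadratic form, with $Y\le2$ on $\mathbb U^N$, and

$$F_l=\tfrac12\|U-\Theta\|^2+50\,(7-Y(U))^2.$$

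By Cauchy–Schwarz, $(Y'(U)d)^2\le4Y(U)Y(d)$. The second derivative of $F_l$ along $d$ is therefore at most $\|d\|^2-200\,Y(d)$, for every $\Theta$.

Suppose $F_u(U)\le1/4$. Let $d_k=1$ if $kh<1/2$ and $|u_k|<1$, and let $d_k=0$ otherwise. The support of $d$ has duration between $1/4$ and $1/2$. Since $(1-h)^{1/h}\ge1/3$, the response of $y$ to $d$ is at least $1/12$ for $1/2\le kh<1$. Thus $Y(d)\ge1/288$, and the second derivative is at most $1/2-200/288<0$. Both $\pm d$ are feasible directions, so $U$ is not even a local minimizer.

The open-loop problem of [1] evaluates $F_u$ at a minimizer of $\mathbf P_L$, so its value is at least $1/4$. Its reduction requires only $U\in\mathbb U^N$ and $\nabla_UF_l=0$. These conditions hold at $(U,\Theta)=(0,0)$, where $F_u=0$.

Now let $Th\ge3/2$. Only the inputs with $kh<3/2$ affect $z$. At each time with $th<3/2$, the lower level therefore minimizes the same function

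$$\tfrac h2\sum_{kh<3/2}(u_k-\theta_k)^2+50\,(7-Y)^2$$

over those of its variables that have not yet been applied, while the later inputs decouple. By induction on $t$, the applied inputs minimize this function globally. The preceding argument gives $F_u>1/4$ for every published signal.

2) Take $\dot x=-x+u$ with $\mathcal X=\mathbb U=[-1,1]^n$, $H=1$, and

$$F_l=\tfrac12\|U-\Theta\|^2-50|x_N|^2.$$

This problem separates by coordinates. At time $T-1$, every entry of the window except the first comes from the tail. Consider the $i$-th coordinate under the $i$-th tail, and let $W(\xi)$ be the optimal cost of the last $N-1$ stages from the scalar state $\xi$.

The terminal state is $z=\alpha\xi+h\sum_{k=1}^{N-1}b_ku_k$, where $\alpha=(1-h)^{N-1}\in[1/3,1/2]$, $b_k\in[\alpha,1]$, and $h\sum_kb_k=1-\alpha$. The running cost lies in $[0,2]$. Comparison with the constant inputs $\pm1$ shows that every minimizer has $50z^2\ge50(1-\alpha)^2-2$, so $|z|\ge0.4$. Stationarity reads $u_k=\Pi(\theta_k+100\,b_kz)$, which forces $u_k=\operatorname{sign}z$ for all $k$. Hence

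$$W(\xi)=\min_\pm\Big(c_\pm-50\big(\alpha\xi\pm(1-\alpha)\big)^2\Big),\qquad c_\pm\in[0,2].$$

The two branches differ by $c_+-c_--200\alpha(1-\alpha)\xi$. Thus $W$ has a concave kink at some $\xi_i$ with $|\xi_i|<1$.

Let $x_0:=[\xi_1;\dots;\xi_n]$ and prescribe $u_t\equiv x_0$, which holds the plant at rest. Under the $i$-th tail, the optimal cost at time $T-1$, as a function of the $i$-th component of the first input, has a concave kink at the interior point $\xi_i$. This point is not a minimizer for any $\theta_{T-1}$. Hence every tail fails.

3) Take $\dot y=-y+u$ and $\dot z=y^2-u^2$, with $(y_0,z_0)=(0,7)$ and $x_s(\theta)=(\theta,0)$. Let $H=R=1$, $Q=0$, $\psi=0$, and $P=\operatorname{diag}(0,1)$. On $\mathbb U^N$, we have $z_N\ge6$, $|\partial z_N/\partial u_0|\le4h$, and $\partial^2z_N/\partial u_0^2\le-2h+2h^2\le-1.8h$. Thus

$$\partial^2F_l/\partial u_0^2\le h+16h^2-10.8h<0$$

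for every window, and every minimizer has $u_0=\pm1$. ∎

## VI. Conclusions

We considered a hierarchy in which a nonconvex MPC previews a reference signal issued by a slower layer. For smooth control-affine plants on a compact region, with polytopic input constraints, a full-rank reference channel, and a globally solved lower level, the hierarchy loses no nominal performance once its update period is below a threshold that is independent of the sampling period. The upper layer can solve the centralized problem and then compute its references in one backward pass. For long update periods, a positive loss can remain for every choice of references.

Three questions are left open: the treatment of hard state constraints in the lower level, computable and nonconservative values of $\tau_0$, and the exact worst-case number of tails, which lies between $n+1$ and $2n+1$.

## References

[1] R. Moriyasu, C. Amo Alonso, and M. Pavone, "Bilevel MPC for linear systems: A tractable reduction and continuous connection to hierarchical MPC," arXiv:2603.29265, 2026.

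[2] R. Scattolini, "Architectures for distributed and hierarchical model predictive control – A review," *J. Process Control*, vol. 19, no. 5, 2009.

[3] Y. Mintz, J. A. Cabrera, J. R. Pedrasa, and A. Aswani, "Control synthesis for bilevel linear model predictive control," arXiv:1611.04477, 2016.

[4] M. Z. Jamaludin and C. L. E. Swartz, "Dynamic real-time optimization with closed-loop prediction," *AIChE J.*, vol. 63, no. 9, 2017.

[5] H. Li and C. L. E. Swartz, "Dynamic real-time optimization of distributed MPC systems using rigorous closed-loop prediction," *Comput. Chem. Eng.*, vol. 122, 2019.

[6] D. Dering and C. L. E. Swartz, "Dynamic real-time optimization with closed-loop prediction for nonlinear MPC-controlled plants," *Comput. Aided Chem. Eng.*, vol. 51, 2022.

[7] D. Arnström, "Reference condensation for model predictive control with preview," arXiv:2604.17098, 2026.

[8] J. A. Mirrlees, "The theory of moral hazard and unobservable behaviour: Part I," *Rev. Econ. Stud.*, vol. 66, no. 1, 1999.

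[9] A. L. Dontchev and W. W. Hager, "Lipschitzian stability in nonlinear control and optimization," *SIAM J. Control Optim.*, vol. 31, no. 3, 1993.

[10] J. Bolte, T. Lê, E. Pauwels, and S. Vaiter, "Bilevel gradient methods and the Morse parametric qualification condition," arXiv:2502.09074, 2025.

[11] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Math. Oper. Res.*, vol. 4, no. 4, 1979.

[12] A. Bressan and K. T. Nguyen, "Generic properties of first order mean field games," arXiv:2210.14643, 2022.

[13] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, no. 1, 1987.

[14] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 21, no. 5, 1976.

[15] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

## Appendix I. Proof of Lemma 1

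All predicted states lie in $\mathcal K$. There, the problem functions and their first two derivatives are bounded and Lipschitz, uniformly in $h$. In particular, $\partial_xf_h=I+O(h)$ and $\partial_uf_h=hB+O(h^2)$. Since $Nh\le H$, each use of the discrete Gronwall inequality costs a factor of at most $e^{CH}$.

1) The bound on $x_{k+1}-x_k$ follows from (1). By (3), $|\lambda_k|\le(1+Ch)|\lambda_{k+1}|+Ch$. Hence $|\lambda_k|\le C$, and then (3) gives $|\lambda_{k+1}-\lambda_k|\le Ch$.

2) Define $\xi_0^d=0$ and $\xi_{k+1}^d=\partial_xf_h\,\xi_k^d+\partial_uf_h\,d_k$. Then $|\xi_k^d|\le C\|d\|_1$. Let $\mathcal L_k(x,u):=\lambda_{k+1}^\top f_h(x,u)+h\ell_h(x,u,\theta_k)$. The second variation is

$$G''[d,e]=(\xi_N^d)^\top\nabla^2q_f\,\xi_N^e+\sum_{k=0}^{N-1}\begin{bmatrix}\xi_k^d\\d_k\end{bmatrix}^\top\nabla^2\mathcal L_k\begin{bmatrix}\xi_k^e\\e_k\end{bmatrix}.\tag{14}$$

The $xx$ and $xu$ blocks of $\nabla^2\mathcal L_k$ are $O(h)$. The $uu$ block is $O(h^2)$, because $\mathcal L_k$ is affine in $u$ apart from the terms containing $h^2r_h$ and $h^2s_h$. Since $h^2\sum_k|d_k||e_k|\le\|d\|_1\|e\|_1$, the claim follows.

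3) Subtracting the state recursions gives

$$|\tilde x_{k+1}-x_{k+1}|\le(1+Ch)|\tilde x_k-x_k|+Ch|\tilde u_k-u_k|,$$

so $|\tilde x_k-x_k|\le C\Delta$. Let $g_k:=\Delta+|\tilde u_k-u_k|+\mathbf 1_E(k)$, and note that $h\sum_kg_k\le C\Delta$. Subtracting the costate recursions gives

$$|\tilde\lambda_k-\lambda_k|\le(1+Ch)|\tilde\lambda_{k+1}-\lambda_{k+1}|+Chg_k,$$

so $|\tilde\lambda_k-\lambda_k|\le C\Delta$. For $k\notin E$, the bound on $\tilde\varphi_k-\varphi_k$ follows from (4) and $h|\tilde u_k-u_k|\le\Delta$.

Between the two triples, $\partial_xf_h$ changes by at most $Chg_k$ and $\partial_uf_h$ by at most $Ch(\Delta+h)$. Hence $\xi_k^d$ changes by at most $C(\Delta+h)\|d\|_1$. The remaining factors in (14) behave as follows:

- The terminal Hessian changes by at most $C\Delta$.
- The $xx$ block changes by at most $Chg_k$.
- The $xu$ block changes by at most $Ch(\Delta+h)$ for $k\notin E$. For $k\in E$, it is multiplied by $d_k=0$.
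- The $uu$ blocks contribute at most $Ch\|d\|^2$ in total for either triple.

Summing these contributions gives the bound $C(\Delta+h)\|d\|^2$.

4) From (1),

$$\tilde x_k-x_k=\sum_{j<k}\Big(hB(x_j)d_j+O\big(h|\tilde x_j-x_j|\big)+O\big(h^2|d_j|\big)\Big).$$

By item 1 and (5), the sum of the first terms is $O(\mu_k(d))$. The sum of the last terms is also $O(\mu_k(d))$, since $h|d_j|\le2\mu_k(d)$ for $j<k$. Gronwall's inequality gives $|\tilde x_k-x_k|\le C\mu_k(d)$.

Now define $Z_k$ by $Z_kd:=\nabla_x(\lambda_{k+1}^\top B(x)d)|_{x=x_k}$. By item 1, these matrices satisfy the hypotheses of (5). Put $\pi_k:=\tilde\lambda_k-\lambda_k$. Then (3) gives $|\pi_N|\le C\mu_N(d)$ and

$$\pi_k=\pi_{k+1}+hZ_kd_k+h\,O\big(|\pi_{k+1}|+\mu_N(d)+\delta|d_k|\big),$$

where the term $\delta|d_k|$ comes from $\nabla_x(u^\top D(x)\theta_k)$. Summing backward and using (5) and Gronwall's inequality gives $|\pi_k|\le C(\mu_N(d)+\delta\|d\|_1)$. The bound on $\tilde\varphi_k-\varphi_k$ then follows from (4) and $h|d_k|\le2\mu_N(d)$. ∎
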